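\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\pqcr}{\texttt{PQCR}}

\title{Enforcing all gap inequalities in 0-1 polynomial programs through quadratic convex reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Gap inequalities and quadratic convex reformulation}
\institute{}

\begin{document}
\maketitle

\paragraph{Abstract}
The method \pqcr{} of Elloumi, Lambert and Lazare turns a polynomial program in $n$ binary variables into a convex quadratic one. Their main theorem computes the best reformulation in a parameterized family from a semi-definite program $(SDP)$, in which the Fortet linearization inequalities are redundant. We prove that the theorem still holds, with the same $(SDP)$, when the Fortet inequalities are replaced by an infinite family of gap inequalities. For one explicit quadratization with at most $2.2\sqrt n\,2^{n/2}$ variables, this family contains \emph{all} the gap inequalities of Laurent and Poljak, and therefore all triangle, clique, hypermetric and Boros--Hammer inequalities. The Lasserre hierarchy needs a matrix of order at least $2^{n-1}$ to imply them. Our size is optimal up to a factor $O(\sqrt n)$ among quadratizations closed under taking subsets, and every quadratization needs at least $1.25^n/(n+1)$ variables. We then treat inequalities of any fixed degree. It follows that $n^{O(1)}2^{n/2}$ variables give an exact root bound for subset sum, for penalized 0-1 linear programs with equality constraints, and for all symmetric polynomials of fixed degree, which include worst-case instances of the Lasserre hierarchy.

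\section{Introduction}

We study the strength of convex reformulations of the problem
\[
(P)\qquad \min\Big\{f(x)=\sum_{A\in\mathcal M}c_A\,x^A \;:\; x\in\{0,1\}^n\Big\},
\]
where $\mathcal M$ is a family of subsets of $I=\{1,\dots,n\}$, $n\ge2$, and $x^A=\prod_{i\in A}x_i$. This model covers maximum cut, satisfiability and number partitioning. We write $v(\cdot)$ for the optimal value of a problem.

Quadratic convex reformulation replaces a quadratic objective by a convex one that has the same values at the feasible points and the largest possible continuous bound~\cite{BE07}; see~\cite{HX26} for recent work. Elloumi, Lambert and Lazare~\cite{ELL} extended it to $(P)$. Their method \pqcr{} first chooses a \emph{quadratization}, that is, $N$ variables standing for monomials and tied together by the inequalities of Fortet~\cite{For59}. It then convexifies the resulting program $(QP)$, and finally runs a branch-and-bound. Theorem~1 of~\cite{ELL} states that the best root bound in their family of convexifications is the value of a semi-definite program $(SDP)$ of order $N+1$. This program contains no linear inequality, because the Fortet inequalities are shown to be redundant in it. The authors ask which quadratizations give the strongest bounds.

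The Fortet inequalities are the two-variable case of the \emph{gap inequalities} of Laurent and Poljak~\cite{LP96}: if a linear form $\ell$ takes no value strictly between $\sigma$ and $\tau$ on $\{0,1\}^n$, then $(\ell-\sigma)(\ell-\tau)\ge0$. This infinite class contains the triangle, clique, hypermetric and Boros--Hammer inequalities~\cite{BH93}. Unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, it has non-redundant members with exponentially large coefficients~\cite{GKL12}.

To our knowledge, the smallest quadratizations previously known to imply this class come from the Lasserre hierarchy~\cite{Las01}, whose level $t$ is $(SDP)$ with one variable for each monomial of degree at most $t$. Fawzi, Saunderson and Parrilo~\cite{FSP} proved that level $\lceil n/2\rceil$ is exact for maximum cut, and Sakaue et al.~\cite{STKI} that level $\lceil (n+d-1)/2\rceil$ is exact in degree $d$. A single clique inequality already requires level $\lceil n/2\rceil$~\cite{Gri01,Lau03}, so that $N\ge2^{n-1}$. For $n$ odd and $d$ even, the bound of~\cite{STKI} is attained by a symmetric polynomial~\cite{KLM}. Clique inequalities also underlie the super-polynomial lower bound of Lee, Raghavendra and Steurer~\cite{LRS} for arbitrary semi-definite formulations of the cut polytope; see~\cite{KL26} for recent exponential bounds for constraint satisfaction problems.

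In this paper we extend Theorem~1 of~\cite{ELL} from the Fortet inequalities to gap inequalities. For any quadratization, we identify groups of variables on which every gap inequality is redundant in $(SDP)$. Thus the reformulation of \pqcr{} already attains the best bound that any convex quadratic reformulation can reach with all these cuts added. We then construct a quadratization with $N\le2.2\sqrt n\,2^{n/2}$ in which the $n$ initial variables form one such group (Theorem~\ref{th:main}). This is roughly the square root of the size required by the hierarchy. We extend the result to higher degrees (Theorem~\ref{th:high}) and prove lower bounds on $N$ (Theorem~\ref{th:low}).

We use several earlier ideas. Splitting the variables into two halves goes back to Horowitz and Sahni~\cite{HS74}, and Anthony et al.~\cite{ABCG} used it to quadratize any polynomial with $O(2^{n/2})$ variables. The duality between programs like $(SDP)$ and sums of squares from a subspace is standard~\cite{GPT}, and Mastrolilli~\cite{Mas} used subspaces of high-degree polynomials to capture families of cuts for covering problems. Our proof of Theorem~\ref{th:high} borrows two devices from~\cite{FSP}: the sparse factorization of a circulant Gram matrix, and the multiplication of each square root by a function of modulus one. Our contribution is to show that a space which couples the two halves only through low-degree factors certifies the inequalities for all coefficient vectors at once.

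Section~2 describes the quadratizations. Section~3 proves the strengthened reformulation theorems. Section~4 gives classes of instances with an exact root bound and discusses the number of variables. Section~5 concludes.

\section{Phase 1: Block quadratizations of $(P)$}

We first recall the framework of~\cite{ELL}. We write $y$ for the variables of the quadratic program, to distinguish them from $x$.

\begin{definition}
A \emph{quadratization} is a family $\cE=\{\cE_1,\dots,\cE_N\}$ of distinct nonempty subsets of $I$ such that $\cE_i=\{i\}$ for $i\le n$ and every other member is the union of two smaller members. It is \emph{valid} for $f$ if every nonempty $A\in\mathcal M$ is the union of two members, possibly equal. It is \emph{hereditary} if it contains the nonempty subsets of its members.
\end{definition}

Put $y_i(x)=x^{\cE_i}$ and $\cF_\cE=\{y(x):x\in\{0,1\}^n\}$. This is the set of binary points of the polytope $\overline\cF_\cE$ defined by $y\in[0,1]^N$ and the Fortet inequalities
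\begin{equation}\label{fortet}
y_i\ge0,\quad y_i\le y_j,\quad y_i\le y_k,\quad y_i\ge y_j+y_k-1\qquad(\cE_i=\cE_j\cup\cE_k).
\end{equation}
If $\cE$ is valid, then $f(x)=g(y(x))$ for a quadratic function $g$, and $(P)$ becomes
\[
(QP)\qquad\min\{g(y)=y^\top Qy+c^\top y+c_0\;:\;y\in\cF_\cE\}.
\]

Let $V_\cE$ be the space of functions on $\{0,1\}^n$ spanned by $1,y_1(x),\dots,y_N(x)$. Distinct monomials are linearly independent on $\{0,1\}^n$, so each $h\in V_\cE$ equals $\hat h(y(x))$ for a unique affine function $\hat h$ on $\R^N$. Nonnegative members of $V_\cE$ thus correspond to valid linear inequalities $\hat h(y)\ge0$ for $(QP)$.

For a space $V$ of real functions on $\{0,1\}^n$, let $\Sigma(V)$ be the convex cone of sums of squares of elements of $V$, and put $\Sigma_\cE=\Sigma(V_\cE)$. This cone is closed: in an orthonormal basis of $V$, the trace of a Gram matrix is the mean of the function it represents, so bounded sequences in $\Sigma(V)$ have bounded Gram matrices.

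\begin{definition}
A pair $(R,T)$ of subsets of $\{1,\dots,N\}$ is \emph{linked} if the functions
\[
\prod_{i\in R'}y_i(x),\qquad \prod_{i\in T'}y_i(x),\qquad y_j(x)\prod_{i\in T'}y_i(x)
\]
belong to $V_\cE$ for all $R'\subseteq R$, $T'\subseteq T$ and $j\in R$.
\end{definition}

Every function of binary variables is a multilinear polynomial. Hence, for a linked pair,
\begin{equation}\label{linked}
\phi(y_R)+\psi(y_T)\,a(y_R)\in V_\cE\quad\text{for all functions $\phi,\psi$ and all affine $a$.}
\end{equation}
In particular, $V_\cE$ contains all quadratic polynomials in the variables of $R\cup T$. In any quadratization, $(\{j\},\{k\})$ is linked whenever $\cE_j\cup\cE_k\in\cE$.

\begin{definition}
For $1\le r<n$, let $R=\{1,\dots,r\}$ and $T=I\setminus R$. The \emph{two-block quadratization} is
\[
\cT_r=\{\emptyset\ne A\subseteq I:\ A\subseteq R\ \text{ or }\ |A\cap R|\le1\}.
\]
For $m\ge2$ and $t\ge1$, partition $I$ into blocks $I_1,\dots,I_m$ of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, and let
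\[
\cB_{m,t}=\{\emptyset\ne A\subseteq I:\ |A\cap I_s|\le t\ \text{ for some } s\}.
\]
\end{definition}

Both families are hereditary. They are valid for every $f$, as one sees by splitting a monomial along $R$ or $I_1$. The pair $(R,T)$ is linked in $\cT_r$, and
\begin{equation}\label{sizes}
|\cT_r|=2^r-1+(r+1)(2^{n-r}-1),\qquad |\cB_{m,t}|\le m(n+1)^t\,2^{\,n-\lfloor n/m\rfloor}.
\end{equation}

\begin{example}\label{ex1}
For $n=5$, the quadratization $\cT_3$ has 19 variables. Seven are the monomials in $x_1,x_2,x_3$. The other twelve are the products of $x_4$, $x_5$ or $x_4x_5$ by $1$, $x_1$, $x_2$ or $x_3$.\qed
\end{example}

\section{Phase 2: A strengthened convex reformulation of $(QP)$}

We first introduce the inequalities and give their certificates. We then add them to the reformulation problem of~\cite{ELL} and solve the resulting problem.

\subsection{Valid linear inequalities for $(QP)$}

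\begin{definition}
Let $\ell$ be a real linear combination of some of the functions $y_i(x)$, and let $\sigma<\tau$ be such that $\ell$ takes no value in $(\sigma,\tau)$ on $\{0,1\}^n$. We call $(\ell-\sigma)(\ell-\tau)$ a \emph{gap function} in these variables. We denote by $\cG_\cE$ the set of gap functions in the variables of $R\cup T$, over all linked pairs $(R,T)$.
\end{definition}

We omit the case $\sigma=\tau$, which gives a square. The members of $\cG_\cE$ are nonnegative and lie in $V_\cE$. For every $\cE$ they include the Fortet inequalities, since $y_i=y_jy_k$ gives
\begin{align*}
(y_j+y_k)(y_j+y_k-1)&=2y_i,\\
(y_j-y_k)(y_j-y_k-1)&=2(y_k-y_i),\\
(y_j+y_k-1)(y_j+y_k-2)&=2(y_i-y_j-y_k+1).
\end{align*}
Our certificates come from the following identity.

\begin{lemma}\label{lem:id}
Let $a,b\in\R$, $\gamma>0$ and $u=a-b$. For $t\in\R$, put
\[
\varphi_t(a,b)=u\,\ind{b\le t<b+\gamma}-\gamma\,\ind{t<a}+\gamma\,\ind{t<b}.
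\]
Then $\int_\R\varphi_t(a,b)^2\,dt=\gamma\,|u(u-\gamma)|$.
\end{lemma}

\begin{proof}
In each case, $\varphi_t$ vanishes outside the two intervals listed.
\begin{itemize}
\item If $u\ge\gamma$, it equals $u-\gamma$ on $[b,b+\gamma)$ and $-\gamma$ on $[b+\gamma,a)$. The integral is $\gamma(u-\gamma)^2+\gamma^2(u-\gamma)=\gamma u(u-\gamma)$.
\item If $u\le0$, it equals $\gamma$ on $[a,b)$ and $u$ on $[b,b+\gamma)$. The integral is $-\gamma^2u+\gamma u^2=\gamma u(u-\gamma)$.
\item If $0<u<\gamma$, it equals $u-\gamma$ on $[b,a)$ and $u$ on $[a,b+\gamma)$. The integral is $u(u-\gamma)^2+u^2(\gamma-u)=\gamma u(\gamma-u)$.\qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:gap}
For every quadratization, $\cG_\cE\subseteq\Sigma_\cE$.
\end{lemma}

\begin{proof}
Let $h=(\ell-\sigma)(\ell-\tau)$ be a gap function on a linked pair $(R,T)$. Write $\ell-\sigma=a-b$, with $a$ linear in $y_R$ and $b$ affine in $y_T$, and put $\gamma=\tau-\sigma$. Since $h\ge0$, Lemma~\ref{lem:id} gives $h=\gamma^{-1}\int\varphi_t(a,b)^2dt$ on $\{0,1\}^n$.

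For fixed $t$, the function $\varphi_t(a,b)$ is the sum of a function of $a$, a function of $b$, and the product of $a$ by a function of $b$. By~\eqref{linked}, it belongs to $V_\cE$. As $a$ and $b$ take finitely many values, the map $t\mapsto\varphi_t(a,b)\in V_\cE$ is a step function with bounded support. The integral is therefore a finite nonnegative combination of squares of elements of $V_\cE$.\qed
\end{proof}

\begin{example}
In Example~\ref{ex1}, let $a=x_1+x_2+x_3$ and $b=2-x_4-x_5$. The clique inequality on five variables has the certificate
\[
\Big(\sum_{i=1}^5x_i-2\Big)\Big(\sum_{i=1}^5x_i-3\Big)=\sum_{t=0}^2\Big((a-b)\ind{b=t}-\ind{a>t}+\ind{b>t}\Big)^2.
\]
\end{example}

\subsection{A larger reformulation problem}

Two families of quadratic functions vanish on $\cF_\cE$:
\begin{equation}\label{null}
y_i^2-y_i,\qquad\qquad y_iy_j-y_ky_l\quad(\cE_i\cup\cE_j=\cE_k\cup\cE_l).
\end{equation}
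Four families are listed in~\cite{ELL}; the other two are combinations of these. The problem $(CP)$ solved there is to add a linear combination of the functions~\eqref{null} to $g$, so that the result is convex and its minimum over $\overline\cF_\cE$ is as large as possible.

Let $\mathcal Q$ be the set of all convex quadratic functions on $\R^N$ that agree with $g$ on $\cF_\cE$. For a family $\cH\subseteq V_\cE$ of nonnegative functions, possibly infinite, consider
\[
(CP_\cH)\qquad\sup_{q\in\mathcal Q}\ \min\big\{q(y)\;:\;y\in\overline\cF_\cE,\ \ \hat h(y)\ge0\ \ \forall h\in\cH\big\}.
\]
Its value is the best root bound of a convex quadratic reformulation of $(QP)$ to which all the cuts of $\cH$ have been added. Clearly $v(CP)\le v(CP_\cH)\le v(P)$.

\subsection{Computing an optimal solution to $(CP_\cH)$}

The semi-definite program of~\cite{ELL} can be written as
\[
(SDP)\quad\left\{
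\begin{array}{ll}
\min\ \langle Q,Y\rangle+c^\top y+c_0&\\[2pt]
\text{s.t.}\ \ Y_{ii}=y_i&\quad 1\le i\le N,\\[2pt]
\phantom{\text{s.t.}}\ \ Y_{ij}=Y_{kl}&\quad\cE_i\cup\cE_j=\cE_k\cup\cE_l,\\[2pt]
\phantom{\text{s.t.}}\ \ \begin{pmatrix}1&y^\top\\ y&Y\end{pmatrix}\succeq0.&
\end{array}\right.
\]
Theorem~1 of~\cite{ELL} is the equality $v(CP)=v(SDP)$, together with the description of the optimal parameters. We strengthen it as follows.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] Let $\cE$ be any valid quadratization and $\cH=\cG_\cE$. Every feasible point of $(SDP)$ satisfies $\hat h(y)\ge0$ for all $h\in\cH$, and
\[
v(CP_\cH)=v(CP)=v(SDP).
\]
The dual of $(SDP)$ has an optimal solution, whose multipliers define an optimal solution of both $(CP)$ and $(CP_\cH)$.
\item[(b)] For every $n\ge2$ there is an $r$ such that $\cE=\cT_r$, which is valid for every $f$, has $N\le2.2\sqrt n\,2^{n/2}$ variables, and $\cG_\cE$ contains all gap functions in $x_1,\dots,x_n$.
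\end{enumerate}
\end{theorem}

The passage from certificates to reformulations is a standard duality argument, which we include for completeness.

\begin{lemma}\label{lem:dual}
For a valid quadratization, $v(SDP)=\max\{\lambda:f-\lambda\in\Sigma_\cE\}$. Moreover, the conclusions of Theorem~\ref{th:main}(a) hold for every $\cH\subseteq V_\cE\cap\Sigma_\cE$.
\end{lemma}

\begin{proof}
The feasible set of $(SDP)$ is compact. The average of the matrices $(1,y(x))(1,y(x))^\top$ over $\{0,1\}^n$ is feasible, and it is positive definite because the monomials are linearly independent. So there is no duality gap and the dual optimum is attained. This means that adding to $g$ the functions~\eqref{null}, weighted by optimal multipliers, gives a function $q^*$ with
\begin{equation}\label{qstar}
q^*(y)-v(SDP)=(1,y)^\top S\,(1,y)\quad\text{for all }y\in\R^N,\qquad S\succeq0.
\end{equation}
Hence $q^*$ is convex and at least $v(SDP)$ everywhere, so $v(CP)\ge v(SDP)$. Substituting $y=y(x)$ in~\eqref{qstar} gives $f-v(SDP)\in\Sigma_\cE$.

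Now let $(y,Y)$ be feasible and put $\cE_0=\emptyset$. By the equality constraints, the entry $(i,j)$ of the matrix of $(SDP)$, for $0\le i,j\le N$, depends only on $\cE_i\cup\cE_j$. Mapping $x^{\cE_i\cup\cE_j}$ to this entry defines a linear functional $\Lambda$ on the span of these monomials. It satisfies $\Lambda(1)=1$, it is nonnegative on $\Sigma_\cE$, and $\Lambda(f)$ is the objective value of $(y,Y)$. Thus $f-\lambda\in\Sigma_\cE$ implies $\lambda\le v(SDP)$, which proves the first claim.

For $h\in V_\cE\cap\Sigma_\cE$ we have $\hat h(y)=\Lambda(h)\ge0$. This applies to the members of $\cH$. It applies to $y_i(x)$ and $1-y_i(x)$, which equal their own squares, and to~\eqref{fortet} by Lemma~\ref{lem:gap}. So $y$ is feasible for the inner problem of $(CP_\cH)$. Let $q(y)=y^\top Q'y+c'^\top y+c_0'$ belong to $\mathcal Q$. From $Q'\succeq0$, $Y\succeq yy^\top$ and $q(y(x))=f(x)$, we obtain
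\[
q(y)\le\langle Q',Y\rangle+c'^\top y+c_0'=\Lambda(f).
\]
Taking $(y,Y)$ optimal gives $v(CP_\cH)\le v(SDP)$. The three values are therefore equal, and $q^*$ attains them.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Part (a) follows from Lemmas~\ref{lem:gap} and~\ref{lem:dual}. For (b), let $\rho=\sqrt n\,2^{n/2}$ and choose the integer $r$ with $\rho/\sqrt2\le2^r<\sqrt2\rho$. Since $n\ge2$ and $2n\le2^n$, we have $1\le r<n$. By~\eqref{sizes},
\[
N\le2^r+n2^{n-r}=2^r+\rho^2/2^r\le(\sqrt2+1/\sqrt2)\,\rho<2.2\,\rho.
\]
Finally, $(R,T)$ is linked in $\cT_r$ and $R\cup T=I$.\qed
\end{proof}

Algorithm~\ref{alg} summarizes the method. It never generates a gap inequality other than~\eqref{fortet}, yet its root bound accounts for all of them.

\begin{algorithm}
\caption{\pqcr{} with the two-block quadratization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1:} Choose $r$ minimizing $|\cT_r|$ and form $(QP)$ with $\cE=\cT_r$.
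\STATE \textbf{Step 2:} Obtain $q^*$ from an optimal dual solution of $(SDP)$.
\STATE \textbf{Step 3:} Minimize $q^*$ over $\cF_\cE$ by branch-and-bound.
\end{algorithmic}
\end{algorithm}

\subsection{Inequalities of higher degree}

Gap functions are quadratic, whereas $(P)$ may have any degree. Fix $d\ge2$ and put $k=\lfloor d/2\rfloor$. We consider two families of nonnegative functions, in which $p$ denotes a univariate polynomial of degree at most $d$.
\begin{itemize}
\item $\cH_d^\Z$ consists of the functions $p(w^\top x)$, where $w\in\Z^n$ and $p$ is nonnegative at all integers between the minimum and the maximum of $w^\top x$.
\item $\cH_d^\R$ consists of all functions $p(w^\top x)$, $w\in\R^n$, that are nonnegative on $\{0,1\}^n$, and of all products of at most $k$ gap functions in $x_1,\dots,x_n$. The factors may use different linear forms.
\end{itemize}

\begin{theorem}\label{th:high}
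We have $\cH\subseteq V_\cE\cap\Sigma_\cE$, and hence the conclusions of Theorem~\ref{th:main}(a), in each of the following cases:
\begin{enumerate}
\item[(a)] $\cH=\cH_d^\Z$ and $\cE=\cB_{2,k+1}$, where $N=O_d(n^{k+1}2^{n/2})$;
\item[(b)] $\cH=\cH_d^\R$ and $\cE=\cB_{2^k,k+1}$, where $N=O_d(n^{k+1}2^{(1-2^{-k})n})$.
\end{enumerate}
\end{theorem}

Write $V_{m,t}$ for the space $V_\cE$ of $\cE=\cB_{m,t}$. It contains the product of any polynomial of degree at most $t$ by any function that is independent of one of the blocks. The proof uses three lemmas. The first is a form of Gale's evenness condition~\cite{Gal63}.

\begin{lemma}\label{lem:gale}
Let $p$ have degree at most $d$ and be nonnegative on $\Omega=\{\omega_1<\dots<\omega_s\}$. On $\Omega$, it is a nonnegative combination of products of degree at most $d$, each made of factors $(u-\omega_i)(u-\omega_{i+1})$, at most one factor $u-\omega_1$, and at most one factor $\omega_s-u$.
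\end{lemma}

\begin{proof}
By interpolation we may assume $d\le s-1$. The polynomials in question then form a pointed polyhedral cone in $\R^{d+1}$, so we may assume that $p$ spans an extreme ray. Then $p$ has $d$ distinct roots in $\Omega$, which are simple and are its only roots. An even number of them lie between any two points where $p$ is positive. The roots can thus be grouped into consecutive pairs, leaving out possibly $\omega_1$ and $\omega_s$. So $p$ is a multiple of a product of the stated form. The multiplier is positive, since both are nonnegative and not identically zero on $\Omega$.\qed
\end{proof}

\begin{lemma}\label{lem:prod}
If $j\ge1$ and $m\ge2^j$, every product of $j$ gap functions in $x_1,\dots,x_n$ belongs to $\Sigma(V_{m,j})$.
\end{lemma}

\begin{proof}
Write a factor as $u(u-\gamma)$, with $u$ affine in $x$. For $\theta\neq0$ we have
\[
\int_\R\varphi_t(u,0)e^{\ii\theta t}dt=\frac{u(e^{\ii\theta\gamma}-1)-\gamma(e^{\ii\theta u}-1)}{\ii\theta}.
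\]
By Lemma~\ref{lem:id} and Plancherel's theorem, on $\{0,1\}^n$,
\[
u(u-\gamma)=\frac\gamma{2\pi}\int_\R\Big|1+\frac{e^{\ii\theta\gamma}-1}{\gamma}\,u-e^{\ii\theta u}\Big|^2\frac{d\theta}{\theta^2}.
\]
Multiplying $j$ such formulas expresses the product as an integral, against a positive measure, of functions $|G|^2$ with
\[
G(x)=\sum_{s=1}^{2^j}P_s(x)\,e^{\ii L_s(x)}.
\]
Here each $P_s$ is a complex polynomial of degree at most $j$, and each $L_s$ is a real linear form.

Choose a real linear form $L$ that has the same coefficients as $L_s$ on the block $I_s$, for each $s\le2^j$. Then $e^{\ii(L_s-L)}$ is independent of $I_s$. Hence the real and imaginary parts of $e^{-\ii L}G$ lie in $V_{m,j}$, and $|G|^2=|e^{-\ii L}G|^2\in\Sigma(V_{m,j})$. This convex cone is closed, so it also contains the integral.\qed
\end{proof}

When all the factors use the same integer form and have gaps of length one, two blocks are enough.

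\begin{lemma}\label{lem:int}
Let $p(u)=\prod_{l=1}^j(u-r_l)(u-r_l-1)$, with $j\ge1$ and $r_l\in\Z$. Then $p(w^\top x)\in\Sigma(V_{2,j})$ for every $w\in\Z^n$.
\end{lemma}

\begin{proof}
Write $w^\top x=a+b$, where $a$ involves only $I_1$ and $b$ only $I_2$. Let $\Omega\subset\Z$ be a finite set with at least $j+1$ elements that contains all values of $a$ and $b$.

\smallskip\noindent\emph{A periodic approximation.} For an integer $K>2j$, put $z=e^{2\pi\ii/K}$ and
\[
p_K(u)=\prod_{l=1}^j\frac{K^2}{2\pi^2}\Big(\cos\frac\pi K-\cos\frac{(2u-2r_l-1)\pi}K\Big),\qquad u\in\Z.
\]
Each factor is nonnegative because $2u-2r_l-1$ is odd. The function $p_K$ is a linear combination of the $z^{su}$ with $|s|\le j$, and $p_K(u)\to p(u)$ as $K\to\infty$. The matrix
\[
C_{st}=K^{-2}\sum_{u=0}^{K-1}p_K(u)\,z^{(t-s)u},\qquad0\le s,t<K,
\]
is Hermitian positive semi-definite and satisfies $p_K(u)=\sum_{s,t}C_{st}z^{(s-t)u}$. Moreover, $C_{st}=0$ when $s$ and $t$ are at distance more than $j$ modulo $K$.

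\smallskip\noindent\emph{A sparse factorization.} Let $W=\{K-j,\dots,K-1\}$. If $s,t\notin W$ and $|s-t|>j$, then $C_{st}=0$. Perform Cholesky elimination in the order $0,1,\dots,K-1$, skipping zero pivots, whose columns vanish. By induction, the column eliminated at step $s$ is supported in $\{s,\dots,s+j\}\cup W$, and its elimination preserves the zeros just described. Hence $C=\sum_sv_sv_s^*$, with $v_s$ supported in that set. Since $z^K=1$, we obtain
\[
p_K(u)=\sum_s\big|z^{su}A_s(z^u)+z^{-ju}B_s(z^u)\big|^2
\]
for complex polynomials $A_s,B_s$ of degree at most $j$. Set $u=a+b$ and multiply the $s$-th expression by $z^{-sa+jb}$, which has modulus one. This gives $p_K(a+b)=\sum_s|G_s(a,b)|^2$, where
\[
G_s(a,b)=z^{(s+j)b}A_s(z^{a+b})+z^{-(s+j)a}B_s(z^{a+b}).
\]
Let $U_K\subseteq\C^\Omega$ be spanned by the functions $\omega\mapsto z^{l\omega}$, $0\le l\le j$. As a function on $\Omega^2$, each $G_s$ lies in $U_K\otimes\C^\Omega+\C^\Omega\otimes U_K$. This space is the kernel of $\Pi_K\otimes\Pi_K$, where $\Pi_K$ is the orthogonal projection onto $U_K^\perp$.

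\smallskip\noindent\emph{The limit.} The space $U_K$ is also spanned by the functions $((z^\omega-1)/(z-1))^l$, $0\le l\le j$. They converge to the functions $\omega^l$, which are linearly independent on $\Omega$. Hence $\Pi_K$ converges to the projection $\Pi$ onto $U^\perp$, where $U$ is the space of polynomials of degree at most $j$.

The matrix $\Gamma_K=\sum_sG_sG_s^*$, indexed by $\Omega^2$, is positive semi-definite, has diagonal $p_K(a+b)$, and satisfies $(\Pi_K\otimes\Pi_K)\Gamma_K=0$. These matrices are bounded, so a subsequence converges to some $\Gamma\succeq0$ with diagonal $p(a+b)$ and $(\Pi\otimes\Pi)\Gamma=0$. The spectral decomposition of $\Gamma$ writes $p(a+b)$ as a sum of terms $|G(a,b)|^2$ with $G\in U\otimes\C^\Omega+\C^\Omega\otimes U$. As functions of $x$, the real and imaginary parts of such a $G$ lie in $V_{2,j}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:high}]
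The sizes follow from~\eqref{sizes}. A set of at most $d$ elements meets $I_1$ or $I_2$ in at most $k$ elements, so $\cH\subseteq V_\cE$. Products of at most $k$ gap functions are covered by Lemma~\ref{lem:prod}.

For a function $p(w^\top x)$, apply Lemma~\ref{lem:gale}. In case (a), take for $\Omega$ the integers between the extreme values of $w^\top x$, and put $m=2$. In case (b), take the set of values of $w^\top x$, and put $m=2^k$. It remains to treat a product of $j$ quadratic factors and $e\le2$ linear factors, with $2j+e\le d$. Note that $j\le k$ and $j+e\le k+1$.

On $\{0,1\}^n$ we have
\[
w^\top x-\omega_1=\sum_{w_i>0}w_ix_i^2+\sum_{w_i<0}|w_i|(1-x_i)^2,
\]
and similarly for $\omega_s-w^\top x$. So the product of the linear factors is a sum of squares of polynomials of degree at most $e$. This settles the case $j=0$. If $j\ge1$, the product of the quadratic factors lies in $\Sigma(V_{m,j})$, by Lemma~\ref{lem:int} in case (a) and Lemma~\ref{lem:prod} in case (b). Multiplication by a polynomial of degree at most $e$ maps $V_{m,j}$ into $V_{m,j+e}\subseteq V_{m,k+1}$. Thus $\cH\subseteq\Sigma_\cE$, and Lemma~\ref{lem:dual} applies.\qed
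\end{proof}

\section{Applications and size of the reformulations}

\subsection{Instances with an exact root bound}

In the following statements, the quadratization depends only on $n$ and $d$, and not on the coefficients of the instance.

\begin{corollary}\label{cor}
Let $d\ge2$ and $k=\lfloor d/2\rfloor$. The root bound $v(SDP)$ of \pqcr{} equals $v(P)$ in each of these cases:
\begin{enumerate}
\item[(i)] $\cE=\cT_r$ and $f=(w^\top x-\beta)^2$, with $w\in\R^n$ and $\beta\in\R$;
\item[(ii)] $\cE=\cB_{2,k+1}$ and $f$ is a symmetric polynomial of degree at most $d$;
\item[(iii)] $\cE=\cB_{2^k,k+1}$ and $f=p(w^\top x)$, with $w\in\R^n$ and $\deg p\le d$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dual}, it suffices that $h=f-v(P)$ lies in $\Sigma_\cE$. In case (i), $h$ is a square or the gap function with endpoints $\beta\pm\sqrt{v(P)}$. In case (ii), $f$ is a linear combination of the functions $\sum_{|A|=j}x^A=\binom{x_1+\dots+x_n}{j}$ with $j\le d$. Since $\sum_i x_i$ takes all the values $0,\dots,n$, we have $h\in\cH_d^\Z$. In case (iii), $h\in\cH_d^\R$.\qed
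\end{proof}

Case (i) contains subset sum and number partitioning. Case (ii) contains the instances of~\cite{Gri01,KLM,Lau03}. The two-block quadratization also handles a linear objective under any number of penalized equations.

\begin{proposition}
Let $\cE=\cT_r$, let $w\in\R^n$, and suppose that the real linear system $Dx=\beta$ has a binary solution. For $f=w^\top x+M\|Dx-\beta\|^2$ and all sufficiently large $M$,
\[
v(SDP)=v(P)=\min\{w^\top x:\ Dx=\beta,\ x\in\{0,1\}^n\}.
\]
\end{proposition}

\begin{proof}
Call the last value $\lambda$. Since $v(SDP)\le v(P)\le\lambda$, it suffices to prove $f-\lambda\in\Sigma_\cE$. Put $a=D_Rx_R$ and $b=\beta-D_Tx_T$, and let $\Omega$ be the finite set of all values of these two vectors. Define $\phi(\omega)=\min\{w_R^\top x_R:a=\omega\}$ if $\omega$ is a value of $a$, and $\phi(\omega)=\lambda-\min w_T^\top x_T$ otherwise. Then
\[
f-\lambda=\big[w_R^\top x_R-\phi(a)\big]+\big[w_T^\top x_T+\phi(b)-\lambda\big]+\big[\phi(a)-\phi(b)+M\|a-b\|^2\big].
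\]
The first two brackets are nonnegative functions of $x_R$ and of $x_T$ respectively, so their square roots lie in $V_\cE$. For the third, set $\eta_\omega(\omega)=0$ and
\begin{align*}
\eta_\omega(b)&=\Big(1-\frac{\phi(\omega)-\phi(b)}2\Big)\frac{\omega-b}{\|\omega-b\|^2}\qquad(b\ne\omega),\\
G_\omega&=\ind{a=\omega}-\ind{b=\omega}-\eta_\omega(b)^\top(a-b).
\end{align*}
Each $G_\omega$ lies in $V_\cE$ by~\eqref{linked}. With $H(b)=\sum_{\omega\in\Omega}\eta_\omega(b)\eta_\omega(b)^\top$, we have
\[
\sum_{\omega\in\Omega}G_\omega^2=\phi(a)-\phi(b)+(a-b)^\top H(b)(a-b).
\]
Indeed, both sides vanish if $a=b$. Otherwise the left side expands to $2-2\eta_a(b)^\top(a-b)+(a-b)^\top H(b)(a-b)$, which is the right side. If $M$ exceeds all eigenvalues of the finitely many matrices $H(b)$, the third bracket equals
\[
\sum_{\omega\in\Omega}G_\omega^2+\big\|(M\,\mathrm{Id}-H(b))^{1/2}(a-b)\big\|^2,
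\]
which lies in $\Sigma_\cE$, again by~\eqref{linked}.\qed
\end{proof}

\subsection{A discussion of the number of variables}

For $S\subseteq I$ with $|S|=2s-1\ge3$, consider the clique inequality $\kappa_S\ge0$, where
\[
\kappa_S=\Big(\sum_{i\in S}x_i-s+1\Big)\Big(\sum_{i\in S}x_i-s\Big).
\]
This is a gap function. It is quadratic, so every quadratization is valid for it. By Lemma~\ref{lem:dual}, $(SDP)$ implies the corresponding inequality if and only if $\kappa_S\in\Sigma_\cE$. We use the theorem of Grigoriev~\cite{Gri01} and Laurent~\cite{Lau03}, in the form of~\cite[Theorem~1.12]{LRS}: \emph{on $\{0,1\}^S$, the function $\kappa_S$ is not a sum of squares of polynomials of degree at most $s-1$.}

\begin{theorem}\label{th:low}
Let $n\ge9$, and let $\cE$ be a quadratization such that $\Sigma_\cE$ contains all the functions $\kappa_S$.
\begin{enumerate}
\item[(a)] If $\cE$ is a level of the Lasserre hierarchy, then $N\ge2^{n-1}$.
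\item[(b)] If $\cE$ is hereditary, then $N\ge2^{\lceil n/2\rceil}-1$.
\item[(c)] In all cases, $N\ge(5/4)^n/(n+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In a certificate for $\kappa_S$, set the variables outside $S$ to zero. Only the monomials $x^{\cE_i}$ with $\cE_i\subseteq S$ survive. By the theorem just quoted, every set of size $2s-1$ therefore contains a member of $\cE$ of size at least $s$. Taking $s=\lceil n/2\rceil$ gives (a) and (b).

For (c), take $s=\lfloor(n+1)/5\rfloor\ge2$, which maximizes $\binom ns4^{-s}$. A uniformly random set of size $2s-1$ contains a given set of size at least $s$ with probability at most $\binom{2s-1}s/\binom ns\le4^s/\binom ns$. Hence
\[
N\ge\binom ns4^{-s}\ge\frac1{n+1}\sum_{j=0}^n\binom nj4^{-j}=\frac{(5/4)^n}{n+1}.
\]
\qed
\end{proof}

Part (a) is the known bound. The restriction argument in (c) is standard, and exponential lower bounds on the number of monomials in knapsack refutations appear in~\cite{AH,GHP}. By (b), the size in Theorem~\ref{th:main}(b) is optimal up to a factor $O(\sqrt n)$ among hereditary quadratizations. Table~\ref{tab} compares it with the hierarchy.

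\begin{table}
\centering
\begin{tabular}{|r||r|r||r|}\hline
$n$&$r$&$|\cT_r|$&Lasserre level $\lceil n/2\rceil$\\\hline
5&3&19&25\\
11&7&247&1\,485\\
21&12&10\,738&1\,401\,291\\
31&18&417\,772&1\,374\,282\,018\\\hline
\end{tabular}
\medskip
\caption{Number of variables that suffice to imply all gap inequalities with two blocks, and number required by the Lasserre hierarchy.}\label{tab}
\end{table}

Two further comparisons are useful. If $f$ contains all $2^n-1$ non-constant monomials, validity alone forces $N(N+1)/2\ge2^n-1$ (compare~\cite{ABCG}). For such $f$, enforcing all gap inequalities costs only a factor $O(\sqrt n)$ over the smallest valid quadratization, hereditary or not.

Linear formulations cannot reach our size. For $w\in\{0,1\}^n$, the gap function $(w^\top x-1)(w^\top x-2)$ is positive when $w^\top x=0$ and zero when $w^\top x=1$. The rectangle covering bound of Kaibel and Weltge~\cite{KW} applies to this pattern. It shows that a linear extended relaxation implying these inequalities has $\Omega(1.5^n)$ constraints.

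\section{Conclusion}

We have shown that the optimality theorem of \pqcr{} remains true, with an unchanged semi-definite program, when all gap inequalities on linked pairs are added to the reformulation. With two blocks and $O(\sqrt n\,2^{n/2})$ variables, this covers every gap inequality of the initial problem. Block quadratizations also enforce analogues of higher degree, and give exact root bounds on instances for which the Lasserre hierarchy needs matrices of order at least $2^{n-1}$.

These results concern the strength of relaxations. The sizes are necessarily exponential, and we claim no gain in running time over specialized algorithms. Two questions remain open. For non-hereditary quadratizations, we only know that the optimal base of the exponential lies between $5/4$ and $\sqrt2$. We also do not know whether the number of blocks in Theorem~\ref{th:high}(b) must grow with the degree.

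\end{document}
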